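\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Qp}{Q^{\mathrm{pub}}}

\title{Counting Excess Pulls: A Short Proof of the Loss Bound\\ for Index-Based Thresholding Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A thresholding bandit algorithm spends a fixed budget of samples on $K$ distributions and then guesses the sign of each mean. Ouhamma, Degenne, Gaillard and Perchet (2021) gave one loss bound for a whole family of index-based algorithms. We prove it in about a page, from Hoeffding's and Markov's inequalities alone, by counting the pulls made beyond a quota. The published statement omits a rounding term of at most $K-1$ samples and is false without it. Our statement includes that term, has a prefactor that stays bounded as the budget grows, and has an exponent that we show cannot be improved over this family.
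\end{abstract}

\section{Introduction and related work}

In the thresholding bandit problem \cite{locatelli,tao}, a learner draws $T$ samples, one at a time, from $K$ unknown distributions. It must then say on which side of a threshold each mean lies, and it pays for each wrong answer. The probability of a wrong answer is exponentially small in $T$, so an analysis is judged first by its exponent.

Several algorithms for this task give each arm an index, which measures the evidence collected on its sign, and pull the arm of smallest index. Examples are APT \cite{locatelli}, LSA \cite{tao} and FWT \cite{odgp}. The main theorem of Ouhamma, Degenne, Gaillard and Perchet \cite[Theorem~2]{odgp} covers all monotone indices at once. For these three algorithms, it gives an exponent within a factor $4$ of that of a non-adaptive oracle.

Most of its proof is spent showing that all indices eventually exceed a level $C$. That event is rewritten in terms of first passage times. A tail bound for the square root of each time is derived through a generalized inverse of the index function. The times are then recentered, squared and added with Janson's inequality for independent exponential variables \cite[Theorem~5.1(ii)]{janson}, which itself rests on a refined Chernoff bound for geometric variables. We replace this chain by the computation of one expectation.

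\subsection{Contributions}

\textbf{A first moment proof~~}
We give each arm a quota, so that the quotas add up to slightly less than the budget. If the smallest index stays below $C$, the rest of the budget goes to arms that are over quota and still have a low index. Such pulls are rare in expectation, and Markov's inequality concludes. The proof of Theorem~\ref{thm:main} needs no passage times, no inverse of the index, no concentration inequality for a sum over arms, and no independence between arms.

\medskip\noindent
\textbf{The exact form of the bound~~}
The inequality printed in \cite{odgp} cannot be proved in general, since it already fails for APT (Section~\ref{sec:rounding}). We prove it for the same algorithms and distributions after subtracting at most $K-1$ from the budget. Our bound is sharper in its other terms, and it implies the printed one outside an explicit range of parameters. When the theorem is applied to the set of all arms, the printed bound has counterexamples throughout that range.

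\subsection{Additional related work}

\textbf{Analyses of index rules~~}
The analysis of APT in \cite{locatelli} takes a union bound over arms and sample sizes. Splitting according to whether all indices reach a common level is due to Tao et al.\ \cite{tao}, who also obtain a prefactor free of $T$ for LSA. The closest work is \cite{odgp}, and we know of no other proof of its generic bound. From it we keep that split, the Hoeffding estimate for a low index at a fixed sample size, and the union bound for wrong signs. The square-root form of our exponent appears, without the rounding term, in a remark of \cite[Appendix~D.1]{odgp}.

\medskip\noindent
\textbf{Excesses over thresholds~~}
The tools we bring in are classical. Counting pulls beyond a deterministic number is the usual way to analyze UCB \cite{auer}, and Markov's inequality is applied to a count in the analysis of Sequential Halving \cite{karnin}. Bounding a sum of dependent variables through the excess of each one over its own threshold is a known device in scheduling \cite{meilijson} and risk aggregation \cite{embrechts}. Our observation is that this device, applied to pull counts, gives the same constants as Janson's inequality.

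\section{Preliminaries}

Arm $j\in[K]$ has a distribution $\nu_j$ with mean $\mu_j$, such that $\EE_{X\sim\nu_j}[e^{\lambda(X-\mu_j)}]\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. After a translation, the threshold is $0$. We write $s_j$ for the sign of $\mu_j$ and $\Delta_j=|\mu_j|/\sqrt{2\sigma^2}>0$ for its gap. Given costs $a_1,\dots,a_K>0$, the loss of the answers $\hat s_1,\dots,\hat s_K$ is
\[
L_T=\sum_{k=1}^K a_k\,\mathbb{I}\{\hat s_k\ne s_k\}.
\]

Each arm carries an infinite i.i.d.\ sequence of samples, and its $n$-th pull reveals the $n$-th sample. Let $\bar X_{j,n}$ be the average of the first $n$ samples of arm $j$, with $\bar X_{j,0}=0$, and let
\[
Z_{j,n}=\sqrt n\,\bar X_{j,n}/\mu_j .
\]
The empirical sign is correct when $Z_{j,n}>0$. Hoeffding's inequality for sub-Gaussian averages reads
\begin{equation}\label{eq:hoeffding}
\PP(Z_{j,n}\le z)\le \exp\big(-\Delta_j^2(\sqrt n-z)^2\big)
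\qquad\text{for all } n\ge1 \text{ and } z\le\sqrt n .
\end{equation}
This is the only property of the samples that the upper bound uses. We write $x_+=\max\{x,0\}$.

\section{Algorithm and upper-bound}

Given a function $F$, the index of arm $j$ after $n$ pulls is
\[
I_{j,n}=F\Big(n,\frac{n\bar X_{j,n}^2}{2\sigma^2};a_j\Big)=F\big(n,Z_{j,n}^2\Delta_j^2;a_j\big).
\]

\begin{quote}
\textbf{Algorithm 1 (from \cite{odgp}).}
In each of the rounds $1,\dots,T$, pull an arm whose current index is smallest. Let $t_{\max}\in[T]$ be a round after which the smallest index was largest. Return the signs of the empirical means after round $t_{\max}$.
\end{quote}
Ties are broken arbitrarily. The answer is also arbitrary for an arm with no sample or with empirical mean zero.

\begin{assumption}\label{ass}
The function $F(n,x;a)\in[-\infty,+\infty)$ is non-decreasing in $n\ge0$ and in $x\ge0$. For all $y,a>0$, $F(n,ny;a)$ tends to $+\infty$ with $n$.
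\end{assumption}

The variable $n$ is real here. In \cite{odgp} it is declared to be an integer, but $F$ is evaluated at real values in the proof and in all the applications. APT corresponds to $F=x$, LSA to $F=x+\log n$, and FWT to $F=\max\{x,1\}-\log\max\{x,1\}+\log(n/a)$.

\subsection{The benchmark: the published bound}

Without noise, the index of arm $j$ would reach a level $C$ at the sample size
\[
t_j(C)=\inf\{t\ge0:\ F(t,t\Delta_j^2;a_j)\ge C\}.
\]
This is the solution of $F(t,t\Delta_j^2;a_j)=C$ whenever that equation has exactly one, as it does for the three algorithms above. Section~\ref{sec:rounding} explains why an arbitrary solution cannot be allowed otherwise. For each arm $k$, choose
\begin{itemize}
\item a level $C_k>\max_j F(0,0;a_j)$;
\item a non-empty set $S_k\subseteq[K]$ and, for each $j\notin S_k$, a number $t_{j,0}(C_k)$ such that almost surely $I_{j,n}\ge C_k$ for some integer $n\le t_{j,0}(C_k)$.
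\end{itemize}
Let $\Sigma_k=\sum_{j\in S_k}t_j(C_k)$ and $H_k=\sum_{j\in S_k}1/\Delta_j^2$. Theorem~2 of \cite{odgp} asserts that
\begin{equation}\label{eq:published}
\EE[L_T]\le\sum_{k=1}^K a_k\Big(e^{1-\Qp_k/H_k}+Te^{-t_k(C_k)\Delta_k^2}\Big),
\qquad
\Qp_k=\frac12\Big(T-\sum_{j\notin S_k}t_{j,0}(C_k)\Big)-\Sigma_k .
\end{equation}

\subsection{Loss upper bound}

\begin{theorem}\label{thm:main}
Let $K,T\ge1$, let $F$ satisfy Assumption~\ref{ass}, and choose $C_k$, $S_k$ and $t_{j,0}(C_k)$ as above. Set
\[
T_k=T-\sum_{j\notin S_k}t_{j,0}(C_k)-(|S_k|-1),
\qquad
Q_k=\sup_{0<r<1}(1-r)\Big(T_k-\frac{\Sigma_k}{r}\Big),
\]
and $\kappa_k=\min\{T,\,1+2/\Delta_k^2\}$. Then Algorithm~1 satisfies, for every arm $k$,
\[
\PP(\hat s_k\ne s_k)\le e^{1-Q_k/H_k}+\kappa_k\,e^{-t_k(C_k)\Delta_k^2}.
\]
In particular, taking $r=1/2$,
\begin{equation}\label{eq:corrected}
\EE[L_T]\le\sum_{k=1}^K a_k\bigg(e\cdot\exp\Big(-\frac{T_k/2-\Sigma_k}{H_k}\Big)+Te^{-t_k(C_k)\Delta_k^2}\bigg).
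\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}, which also covers empty sets $S_k$ and zero gaps. Each term of the bound comes from one step.
\begin{enumerate}
\item If the smallest index never reaches $C_k$, the arms exceed their quotas by a fixed total amount. Markov's inequality bounds the probability of that excess.
\item If it does reach $C_k$, a mistake on arm $k$ requires a large deviation at some sample size. We add up the probabilities of these deviations.
\end{enumerate}

\paragraph{Comparison with the published bound}
Inequality~\eqref{eq:corrected} differs from \eqref{eq:published} only by the rounding term $|S_k|-1$ in $T_k$. Optimizing $r$ often absorbs that term. Indeed, $Q_k=0$ if $T_k<\Sigma_k$, and otherwise
\[
Q_k=\big(\sqrt{T_k}-\sqrt{\Sigma_k}\big)^2
=\Qp_k+\frac{\big(\sqrt{T_k}-2\sqrt{\Sigma_k}\big)^2-(|S_k|-1)}{2}.
\]
Theorem~\ref{thm:main} gives \eqref{eq:published} exactly as printed when $\Qp_k\le Q_k$ for all $k$. Proposition~\ref{prop:sharp} below addresses the other case.

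\paragraph{APT, LSA and FWT}
Let $H=\sum_{j=1}^K1/\Delta_j^2$, $\ell_j=\log(a_j\Delta_j^2)$ and $\bar\ell=H^{-1}\sum_j\ell_j/\Delta_j^2$.

\begin{corollary}\label{cor}
For all $T\ge1$, Algorithm~1 with the APT index satisfies
\[
\EE[L_T]\le2\sum_{k=1}^K a_k\sqrt{e\kappa_k}\,\exp\Big(-\frac{T-K+1}{4H}\Big).
\]
If $T-K+1\ge2H(3+2\max_j\ell_j-2\min_j\ell_j)$, then with the FWT index it satisfies
\[
\EE[L_T]\le2\sum_{k=1}^K a_k\sqrt{e\kappa_k}\,\exp\Big(-\frac{T-K+1}{4H}-\frac{\ell_k-\bar\ell}{2}\Big).
\]
\end{corollary}

See Appendix~\ref{app:examples} for the computation. The corresponding bounds of \cite{odgp} have $T$ in place of both $\kappa_k$ and $T-K+1$. Ours are at least as good once $T\ge(1+2H)e^{(K-1)/(2H)}$, and they gain a factor of order $\sqrt T$ as $T$ grows.

For LSA, Theorem~\ref{thm:main} applies with $t_j(C)=W(e^C\Delta_j^2)/\Delta_j^2$, where $W$ is the Lambert function. For arms outside $S_k$, one can take $t_{j,0}(C)=\lceil e^C\rceil$ for LSA and $t_{j,0}(C)=\lceil a_je^{C-1}\rceil$ for FWT. Since the theorem bounds each error probability separately, it also bounds the sum-of-gaps loss $\sum_k\Delta_k\mathbb{I}\{\hat s_k\ne s_k\}$.

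\section{Is the correction needed? The cost of rounding.}\label{sec:rounding}

The proof in \cite[Appendix~D.1]{odgp} evaluates an index after $t_k+x$ pulls, for real values of $t_k+x$. Rounding to an integer can cost one pull per arm. In the examples of this section $\sigma^2=1/2$, so that $\Delta_j=|\mu_j|$.

\paragraph{The published bound fails for APT.}
Take $T=K$, unit costs, $\nu_1=\mathcal N(1,1/2)$ and $\nu_j=\mathcal N(\sqrt K,1/2)$ for $j\ge2$. Then $H<2$. An index is zero before the first pull and almost surely positive after it. Hence every arm is pulled once, $t_{\max}=K$, and
\[
\EE[L_T]\ge\PP(\bar X_{1,1}<0)>0.07 .
\]
With $S_k=[K]$ and $C_k=K/8$, the right-hand side of \eqref{eq:published} is at most $K(e+K)e^{-K/8}$. For $K=128$ this is below $0.002$.

\paragraph{The exponent of Theorem~\ref{thm:main} is the best possible.}
For general indices, the failure occurs at every horizon $T\ge K$.

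\begin{proposition}\label{prop:sharp}
Let $T\ge K\ge2$, $\Sigma>0$ and $Q'>\big(\sqrt{T-K+1}-\sqrt\Sigma\big)_+^2$. There exist arms, costs, a function $F$ satisfying Assumption~\ref{ass} and a level $C>\max_jF(0,0;a_j)$ such that $\sum_jt_j(C)=\Sigma$ and
\[
\EE[L_T]>\sum_{k=1}^Ka_k\Big(e^{1-Q'/H}+Te^{-t_k(C)\Delta_k^2}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Take $S_k=[K]$ and a common level. For every such triple $(T,K,\Sigma)$, either \eqref{eq:published} follows from Theorem~\ref{thm:main}, or it has a counterexample with that triple. At $\Sigma=(T-K+1)/4$, the proposition shows that no number smaller than $K-1$ can serve as the rounding term in \eqref{eq:corrected}.

\paragraph{An arbitrary solution cannot be used.}
The statement in \cite{odgp} lets $t_j(C)$ be any solution of $F(t,t\Delta_j^2;a_j)=C$. Take two $\mathcal N(1,1/2)$ arms, unit costs, $F=\min\{n,1\}+(n-T)_+$ and $C=1$. Every $t\in[1,T]$ is a solution. If ties go to arm $1$, then arm $2$ is pulled once and the expected loss exceeds $0.07$. Yet with $t_1=t_2=T/8$ the bound \eqref{eq:published} tends to $0$ as $T$ grows. This is why $t_j(C)$ is defined as an infimum.

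\section*{Discussion}

The proof uses only the marginal inequalities \eqref{eq:hoeffding}. Theorem~\ref{thm:main} therefore holds even if the sample sequences of different arms are dependent.

Proposition~\ref{prop:sharp} concerns the whole family of index rules, and its instances have a single hard arm. It does not rule out \eqref{eq:published} under extra hypotheses, such as $t_j(C)\ge1$ for all $j$, and we make no claim in that direction beyond the case $\Qp_k\le Q_k$. Nor does it say that the factor $1/4$ in Corollary~\ref{cor} is optimal for APT or FWT.

\appendix

\section{Loss upper bound}\label{app:upper}

We prove Theorem~\ref{thm:main}. Fix $k$ and write $C=C_k$, $S=S_k$, $t_j=t_j(C)$ and $t_{j,0}=t_{j,0}(C)$. By monotonicity, $I_{j,n}$ lies between the values of $t\mapsto F(t,t\Delta_j^2;a_j)$ at $\min\{n,Z_{j,n}^2\}$ and at $\max\{n,Z_{j,n}^2\}$. Hence
\begin{equation}\label{eq:sandwich}
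I_{j,n}<C\ \Longrightarrow\ \min\{n,Z_{j,n}^2\}\le t_j,
\qquad
I_{j,n}\ge C\ \Longrightarrow\ \max\{n,Z_{j,n}^2\}\ge t_j .
\end{equation}
Let $\cF$ be the event that all indices are at least $C$ after round $t_{\max}$, and let $\overline\cF$ be its complement. We bound the two terms of
\[
\PP(\hat s_k\ne s_k)\le\PP(\overline\cF)+\PP(\cF,\ \hat s_k\ne s_k).
\]

\subsection{The smallest index rarely stays low}

Fix $r\in(0,1)$ and set
\[
b_j=\frac1{(1-r)\Delta_j^2},\qquad
B=\sum_{j\in S}b_j=\frac{H_k}{1-r},\qquad
u=\frac{T_k-\Sigma_k/r}{B}-1 .
\]
We show that $\PP(\overline\cF)\le e^{-u}$. The infimum over $r$ then gives the first term $e^{1-Q_k/H_k}$. We may assume $u>0$.

Let $j\in S$ and let $n>t_j$ be an integer. By \eqref{eq:sandwich}, $I_{j,n}<C$ forces $Z_{j,n}\le\sqrt{t_j}$. Since $2\sqrt{nt_j}\le rn+t_j/r$, we have $(\sqrt n-\sqrt{t_j})^2\ge(1-r)(n-t_j/r)$. So \eqref{eq:hoeffding} gives
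\begin{equation}\label{eq:low}
\PP(I_{j,n}<C)\le e^{-(n-t_j/r)/b_j}.
\end{equation}
This also holds for $n\le t_j$, where the right-hand side is at least $1$.

Let the algorithm make one more pull after it has answered. On $\overline\cF$, let $M_j$ be the number of pulls of arm $j$ in these $T+1$ rounds. On $\cF$, set $M_j=0$. The smallest index is below $C$ at the start, and on $\overline\cF$ it is below $C$ after each of the first $T$ rounds, by definition of $t_{\max}$. Every counted pull is thus made at an index below $C$: for all arms $j$ and integers $n\ge0$,
\begin{equation}\label{eq:pull}
M_j>n\ \Longrightarrow\ I_{j,n}<C .
\end{equation}
In particular, $M_j\le t_{j,0}$ almost surely for $j\notin S$.

Give each arm $j\in S$ the quota $q_j=1+t_j/r+ub_j$, and let $V=\sum_{j\in S}(M_j-q_j)_+$ be the total excess. By the choice of $u$, the quotas add up to $|S|+T_k-B$. Almost surely on $\overline\cF$, therefore,
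\[
V\ \ge\ T+1-\sum_{j\notin S}t_{j,0}-\big(|S|+T_k-B\big)\ =\ B .
\]
For $v\ge0$, apply \eqref{eq:pull} and \eqref{eq:low} to the integer $n=\lfloor q_j+v\rfloor\ge t_j/r+ub_j+v$. This gives $\PP(M_j>q_j+v)\le e^{-u-v/b_j}$. By Markov's inequality,
\[
\PP(\overline\cF)\le\frac{\EE[V]}{B}
=\frac1B\sum_{j\in S}\int_0^\infty\PP(M_j>q_j+v)\,dv
\le\frac1B\sum_{j\in S}b_je^{-u}=e^{-u}.
\]

\subsection{A high index rarely comes with a wrong sign}

Suppose that $\cF$ holds and $\hat s_k\ne s_k$. Let $n$ be the number of pulls of arm $k$ up to round $t_{\max}$. Then $I_{k,n}\ge C$ and $Z_{k,n}\le0$. Also $1\le n\le T$, because $I_{k,0}<C$. If $n<t_k$, then \eqref{eq:sandwich} gives $Z_{k,n}\le-\sqrt{t_k}$. By a union bound over $n$ and \eqref{eq:hoeffding},
\[
\PP(\cF,\ \hat s_k\ne s_k)\le
\sum_{n\in[T],\ n<t_k}e^{-(n+t_k)\Delta_k^2}
+\sum_{n\in[T],\ n\ge t_k}e^{-n\Delta_k^2}.
\]
There are $T$ terms, each at most $e^{-t_k\Delta_k^2}$. Moreover $\sum_{n\ge1}e^{-n\Delta_k^2}\le1/\Delta_k^2$, so the two sums are at most $e^{-t_k\Delta_k^2}/\Delta_k^2$ and $(1+1/\Delta_k^2)e^{-t_k\Delta_k^2}$ respectively. The total is at most $\kappa_ke^{-t_k\Delta_k^2}$, which proves Theorem~\ref{thm:main}. \qed

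\paragraph{Remark}
The degenerate cases need nothing more. If $S$ is empty, \eqref{eq:pull} gives $\PP(\overline\cF)=0$ as soon as $\sum_jt_{j,0}\le T$. The gaps of arms outside $S\cup\{k\}$ were not used and may be zero. If $\Delta_k=0$, the second term of the bound equals $T$ and there is nothing to prove.

\subsection{Examples}\label{app:examples}

We prove Corollary~\ref{cor}. Let $m=T-K+1$, and take $S_k=[K]$ and $r=1/2$.

\paragraph{FWT}
The function $t\mapsto F(t,t\Delta_j^2;a_j)$ is increasing, and it equals $t\Delta_j^2-\ell_j$ when $t\Delta_j^2\ge1$. For $C\ge1-\min_j\ell_j$ we thus have $t_j(C)=(C+\ell_j)/\Delta_j^2$, and
\[
\PP(\hat s_k\ne s_k)\le e^{1-m/(2H)+C+\bar\ell}+\kappa_ke^{-C-\ell_k}.
\]
The two terms are equal at $C=\frac12\big(\frac m{2H}-1-\bar\ell-\ell_k+\log\kappa_k\big)$, and their sum is then the announced bound. This level is at least $1-\min_j\ell_j$, by the condition on $T$ and because $\kappa_k\ge1$.

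\paragraph{APT}
Here $t_j(C)=C/\Delta_j^2$ for all $C>0$, so the same computation applies with every $\ell_j$ replaced by $0$. If the resulting level $C$ is not positive, the announced bound on $\PP(\hat s_k\ne s_k)$ equals $2\kappa_ke^{-C}\ge2$ and holds trivially. \qed

\section{Lower bound}\label{app:lower}

We prove Proposition~\ref{prop:sharp}, which is not used in the proof of Theorem~\ref{thm:main}. Let $m=T-K+1$ and $\sigma^2=1/2$, and let $D$ be large. Arm $1$ has distribution $\mathcal N(D,1/2)$. Arms $2,\dots,K-1$ always return $D^3$. Arm $K$ always returns $s_KD^3$, for a sign $s_K$ chosen below. The costs are $a_1=\dots=a_{K-1}=1$ and $a_K=A>1$. Define $C$ and $F$ by
\[
\frac C{D^2}+(K-2)\frac C{D^6}+\frac1{D^3}=\Sigma,
\qquad
F(n,x;a)=\begin{cases}x&\text{if }a\le1,\\ C-1+x/D^3&\text{if }a>1.\end{cases}
\]
As $D\to\infty$, we have $C\sim\Sigma D^2$ and $H\sim D^{-2}$. For large $D$, the level $C$ is admissible and each equation $F(t,t\Delta_j^2;a_j)=C$ has a unique solution. These are $t_1=C/D^2$, $t_j=C/D^6$ for $1<j<K$, and $t_K=1/D^3$, which add up to $\Sigma$. The coefficient of $a_K$ in the bound to be refuted is
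\[
\beta=e^{1-Q'/H}+Te^{-D^3}=\exp\big(-(Q'+o(1))D^2\big).
\]

By the hypothesis on $Q'$, there is a $\rho$ with $0<\rho<\min\{1,\sqrt{\Sigma/m}\}$ and $m(1-\rho)^2<Q'$. Let $G$ be the event that the first $m$ samples of arm $1$ lie in $[0,\rho D]$. Their density is $\pi^{-1/2}e^{-(x-D)^2}$, so
\[
\PP(G)=\exp\big(-(m(1-\rho)^2+o(1))D^2\big).
\]
Fix $D$ large enough that $\PP(G)/2>\beta$ and $m\rho^2D^2<C-1$.

Arm $K$ receives its first pull only when all other indices are at least $C-1$. On $G$, we have $I_{1,n}\le m\rho^2D^2<C-1$ for all $n\le m$. That first pull must therefore come after $m+1$ pulls of arm $1$ and one pull of each of the arms $2,\dots,K-1$, which make $T$ pulls in total. So arm $K$ is never pulled on $G$, and the observations do not depend on $s_K$.

For one of the two signs, it follows that $\PP(\hat s_K\ne s_K)\ge\PP(G)/2$, and so $\EE[L_T]\ge A\,\PP(G)/2$. The bound to be refuted equals $A\beta$ plus terms that do not depend on $A$. It fails for $A$ large enough. \qed

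\end{document}
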